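# THE ESSENTIAL ORDER OF LINEAR RAMP NETWORK OPERATORS IN $L^p$, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three-layer networks with piecewise linear hidden units whose output weights depend linearly on the target, a $2\pi$-periodic function of $m\ge2$ variables. We construct such networks whose $L^p$ error is equivalent, for each target and each $\lambda$, to a $K$-functional at the point $1/\lambda$, and we ask how many hidden units this accuracy requires. If the thresholds may be shifted at random, the answer is $\lambda^{m+\max(0,\,1/4-1/p)+o(1)}$ for all $m$ and all $2\le p\le\infty$. Without randomness the exponent exceeds $m$ for every $2<p<\infty$, and in the plane it equals $2+(p-2)/(2p+2)$. The lower bounds allow arbitrary weights and thresholds.

*Keywords:* Essential order; neural networks; linear operators; strong converse inequality; modulus of smoothness.

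AMS Subject Classification: 41A25, 41A27, 41A30, 42B25

## 1. Introduction

Constructive approximation by neural networks usually fixes a hidden layer in advance and computes the output weights by linear formulas. The operators of Mhaskar and Micchelli [14] and of Suzuki [16] are of this kind. So is a least squares fit on a prescribed or randomly drawn hidden layer. Wang, Xu and Zou [20] bounded the error of Suzuki's networks by the second modulus of smoothness, gave a converse estimate for an average of the errors, and derived an essential order on Lipschitz classes. Their estimate calls for about $\lambda^{1+(3m+\alpha)/2}$ piecewise linear units to reach the error $\lambda^{-\alpha}$ on functions of smoothness $\alpha$.

Better orders are known in two situations. In $L^2$, a fixed layer of $n$ units gives the order $n^{-\alpha/m}$ for $\alpha\le(m+3)/2$, by a theorem of Petrushev [15]. Recent constructions and inverse theorems in Hilbert norms appear in [2] and [9]. For $p>2$, Yang and Zhou [21] and Mao, Siegel and Xu [11] obtained the order $n^{-\alpha/m}$ by nonlinear procedures that adapt the hidden layer to the target. He and Tian [7] gave $L^p$ estimates for random layers, with a smaller exponent. The general lower bound is $(n\log n)^{-\alpha/m}$ [10]. These results leave open what a linear construction can achieve when $p>2$.

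We determine the optimal exponent for random linear operators in every dimension, and for deterministic ones in the plane. The operators that attain these exponents also satisfy a converse estimate for each single $\lambda$.

Section 2 states the results and compares them with earlier work. Section 3 contains the lemmas, Section 4 proves the theorems, and Section 5 concludes.

## 2. Notations and Main Results

Let $m\ge2$, $Q=[-\pi,\pi]^m$ and $x=(x_1,x')$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, and $L^\infty_{2\pi}$ means $C_{2\pi}$. The ball of radius $d$ about the origin is $B_d$. Positive constants $c,C$ may depend on $m$, $p$ and the other fixed exponents, but not on $f$, $\lambda$ or the network.

**Definition 2.1.** For $s\in\mathbb N$ and $r>0$ put
$$\omega_s(f,t)_p=\sup_{|h|\le t}\|\Delta_h^sf\|_p,\qquad K_r(f,t)_p=\inf_{g\in C^\infty_{2\pi}}\big\{\|f-g\|_p+t^r\|(-\Delta)^{r/2}g\|_p\big\}.$$
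For $0<\alpha\le s$, we write $f\in\mathrm{Lip}(\alpha)_s$ if $\omega_s(f,t)_p=O(t^\alpha)$. With $s$ fixed, $W_p^\alpha$ is the set of $f\in L^p_{2\pi}$ with $\|f\|_p\le1$ and $\omega_s(f,t)_p\le t^\alpha$ for all $t>0$.

For integer $r$ and $1<p<\infty$ one has $K_r\asymp\omega_r$, by [8] and the boundedness of the Riesz transforms. For $p=\infty$ one still has $K_2\le C\omega_2$.

**Definition 2.2.** Let $PL(t)=\min\{1,\max\{0,t\}\}$. A *linear network operator with $n$ units* is a map
$$Tf(x)=c_0(f)+\sum_{j=1}^nc_j(f)\,PL(w_j\cdot x+b_j),$$
where the $c_j$ are linear functionals and $w_j\in\mathbb R^m$, $b_j\in\mathbb R$ are arbitrary. It is *random* if these data depend measurably on a random parameter whose law does not depend on $f$. Put
$$e_n^{\rm det}=\inf_T\sup_{f\in W_p^\alpha}\|f-Tf\|_p,\qquad e_n^{\rm ran}=\inf_{T\text{ random}}\ \sup_{f\in W_p^\alpha}\mathbb E\|f-Tf\|_p .$$

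Suzuki's network $PN_{\lambda,\sigma}$, studied in [20], is a linear network operator with $2m\sigma\lambda(\lambda+1)(2\lambda+1)^{m-1}$ units.

**Theorem 2.1.** *Let $2\le p\le\infty$, $\theta=\max\{0,\frac14-\frac1p\}$ and $0<r<2(m+\theta)$. For each $\lambda\in\mathbb N$ there is a random linear network operator $N_\lambda$ with at most $C\lambda^{m+\theta}\log(2\lambda)$ units such that, for every $f\in L^p_{2\pi}$ and $s\in\mathbb N$,*
$$cK_r(f,1/\lambda)_p\le\mathbb E\|f-N_\lambda f\|_p\le CK_r(f,1/\lambda)_p,\tag{2.1}$$
$$\omega_s(f,1/\lambda)_p\le\frac C{\lambda^s}\sum_{k=1}^\lambda k^{s-1}\,\mathbb E\|f-N_kf\|_p .\tag{2.2}$$
*For $0<\alpha<\min\{r,s\}$, and also for $\alpha=r=s$ when $p<\infty$,*
$$\mathbb E\|f-N_\lambda f\|_p=O(\lambda^{-\alpha})\iff f\in\mathrm{Lip}(\alpha)_s .\tag{2.3}$$
*For each $f$, (2.1) also holds without the expectation, with probability at least $1-(2\lambda)^{-2}$.*

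**Theorem 2.2.** *Let $2<p<\infty$. Put $\theta=\frac{p-2}{2p+2}$ if $m=2$ and $\theta=\frac{p-2}{2p}$ if $m\ge3$. For $0<r<2(m+\theta)$ there are deterministic linear network operators $N_\lambda$ with at most $C\lambda^{m+\theta}$ units that satisfy (2.1)–(2.3).*

**Theorem 2.3.** *Let $\alpha>0$ and $\delta>0$. Then for all $n\ge1$,*
$$e_n^{\rm ran}\ge c\,n^{-\alpha/(m+\max\{0,\frac14-\frac1p\})-\delta}\qquad(2\le p\le\infty),\tag{2.4}$$
$$e_n^{\rm det}\ge c\,n^{-\alpha/(m+\frac{p-2}{2p+m})-\delta}\qquad(2<p<\infty).\tag{2.5}$$

Choosing $r>\alpha$ in Theorems 2.1 and 2.2 gives the essential orders.

**Corollary 2.1.** *Let $0<\alpha<2m$. Then*
$$e_n^{\rm ran}=n^{-\alpha/(m+\max\{0,\frac14-\frac1p\})+o(1)}\qquad(m\ge2,\ 2\le p\le\infty),$$
$$e_n^{\rm det}=n^{-\alpha/(2+\frac{p-2}{2p+2})+o(1)}\qquad(m=2,\ 2<p<\infty).$$

**Remark 2.1.** For $r=s=2$, the estimates (2.1)–(2.3) correspond to the three assertions of Theorem 2.1 in [20]. The additive terms in $\|f\|_p$ are absent, the direct estimate has become two-sided, and far fewer units are used. Our constants, unlike the constant of the direct estimate in [20], are not explicit. For example, let $m=\alpha=2$ and $p=4$. The estimate of [20] gives $n^{-2/5}$, Theorem 2.2 gives $n^{-10/11}$, and Theorem 2.1 gives $n^{-1}\log n$. The last two exponents are optimal in their classes.

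**Remark 2.2.** In the range treated in [11, 21], nonlinear procedures reach $n^{-\alpha/m}$. Theorem 2.3 shows that deterministic linear operators miss this order by a power of $n$ for every $p>2$, and that random ones miss it for every $p>4$. At smoothness $\alpha=m+1-(m-1)/p$, the random networks of [7] have exponent $\frac12+\frac{1+1/p}{m}$. Theorem 2.1 gives a larger exponent for all $2<p<\infty$. The losses depend on the activation: with logistic units, Mhaskar's linear operators [13] reach $n^{-\alpha/m}$ for all $p$.

**Remark 2.3.** For deterministic operators in dimension $m\ge3$ our bounds do not meet. The optimal excess of the exponent over $m$ lies between $\max\{\frac{p-2}{2p+m},\frac14-\frac1p\}$ and $\frac{p-2}{2p}$. We do not treat $p<2$.

## 3. Preliminaries

The first lemma is a standard comparison of multipliers; see [19], and [5] for strong converse inequalities in general. Fix an even $v\in C_c^\infty(B_1)$ with $0\le v\le1$ and $v=1$ near $0$. Put
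$$u(\zeta)=(1-|\zeta|^r)v(\zeta),\qquad U_\lambda f=\sum_{k\in\mathbb Z^m}u(k/\lambda)\hat f(k)e^{ik\cdot x}.$$

**Lemma 3.1.** *We have $\|f-U_\lambda f\|_p\asymp K_r(f,1/\lambda)_p$ and*
$$\lambda^{-r}\|(-\Delta)^{r/2}U_\lambda f\|_p\le C\|f-U_\lambda f\|_p.\tag{3.1}$$

**Proof.** Let $\mathcal M$ be the algebra of Fourier transforms of finite measures. The dilates of an element of $\mathcal M$ are uniformly bounded multipliers of $L^p_{2\pi}$. By dyadic decomposition, $\mathcal M$ contains $(1-v)|\zeta|^{-r}$ and $|\zeta|^r\varphi$ for $\varphi\in C_c^\infty$. Hence it contains $1-u$ and $(1-u)|\zeta|^{-r}=v+(1-v)|\zeta|^{-r}$. This gives $\|f-U_\lambda f\|_p\le CK_r(f,1/\lambda)_p$.

The function $v_1=|\zeta|^rv/(1-u)$ belongs to $C_c^\infty$. So $|\zeta|^ru/(1-u)=(1-|\zeta|^r)v_1\in\mathcal M$, which is (3.1). Taking $g=U_\lambda f$ in $K_r$ finishes the proof. □

We next write a polynomial as a sum of ridge functions, using the linogram directions of tomography [6]. Let $A=8\sqrt m$ and let $\mu\ge2$ be an integer. A *block* is a trigonometric polynomial with spectrum in $\{|k|\le\mu,\ |k_1|\ge\mu/A\}$. Put
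$$M=4\mu,\qquad t_l(x)=x_1+l\cdot x'/M,\qquad\mathcal L=\{l\in\mathbb Z^{m-1}:|l|\le2AM\}.$$
Fix a real $\chi\in C_c^\infty((-2\pi,2\pi)^{m-1})$ equal to $1$ on $[-\pi,\pi]^{m-1}$. Fix a real, even, smooth $v_0$ supported in $1/(2A)\le|\xi|\le2$ and equal to $1$ on $1/A\le|\xi|\le1$. Let $k_\mu$ have Fourier transform $(|\xi|/2\pi M)^{m-1}v_0(\xi/\mu)$. For bounded $f$ that is $2\pi$-periodic in $x_1$, define
$$H_lf(t)=\iint\chi(y')\,k_\mu(\tau)\,f(t-\tau-l\cdot y'/M,\,y')\,d\tau\,dy'.$$
In the next two lemmas, norms of such $f$ are taken over $[-\pi,\pi]\times[-2\pi,2\pi]^{m-1}$.

**Lemma 3.2.** *We have*
$$\sum_l\|H_lf\|_{L^2[-\pi,\pi]}^2\le C\|f\|_2^2.\tag{3.2}$$
*If $P$ is a block, then $P(x)=\sum_lH_lP(t_l(x))$ on $Q$, and for every $R$,*
$$\sum_{l\notin\mathcal L}\|H_lP\|_\infty\le C_R\,\mu^{-R}\|P\|_1.\tag{3.3}$$

**Proof.** Write $f=\sum_\xi f_\xi(x')e^{i\xi x_1}$. For $\xi$ with $v_0(\xi/\mu)\neq0$, let $\tilde f_\xi$ be the periodization of $\chi f_\xi$ with period $2\pi M/|\xi|\in[4\pi,16\pi A]$. The $\xi$th Fourier coefficient of $H_lf$ is $v_0(\xi/\mu)$ times the coefficient of $e^{i\xi l\cdot x'/M}$ in $\tilde f_\xi$. Parseval's identity gives (3.2). The expansion of $P$ holds because $\tilde P_\xi=P_\xi$ on $[-\pi,\pi]^{m-1}$.

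For $l\notin\mathcal L$, the point $\xi l/M$ is at distance at least $|l|/(8A)$ from the spectrum of $P_\xi$. The rapid decay of $\hat\chi$ gives (3.3). □

The next lemma is a version, for slabs in $\mathbb R^m$, of Córdoba's square function estimate [4]. Proofs of such estimates through a Carleson condition appear in [1]. Put
$$\mathcal Sf(x)=\Big(\sum_{l\in\mathcal L}|H_lf(t_l(x))|^2\Big)^{1/2}.$$

**Lemma 3.3.** *For a block $P$ and $2\le p\le\infty$,*
$$\|\mathcal SP\|_p\le C\mu^{\max\{0,\frac12-\frac2p\}}(\log\mu)^{5/4}\|P\|_p .$$

**Proof.** Write $h_l=H_lf$. By (3.2), $\|\mathcal Sf\|_2\le C\|f\|_2$. Since $\deg h_l\le2\mu$, (3.2) also gives $\|\mathcal Sf\|_\infty\le C\mu^{1/2}\|f\|_\infty$. This settles $p=\infty$. Next,
$$\|\mathcal Sf\|_4^4=\sum_{l\in\mathcal L}\int_{-\pi}^\pi|h_l(t)|^2\Big[\sum_{l'\in\mathcal L}\int_{[-\pi,\pi]^{m-1}}|h_{l'}(t+(l'-l)\cdot x'/M)|^2dx'\Big]dt .$$
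In the bracket, the term $l'=l$ is at most $C\|f\|_\infty^2$. For $d\ge1/M$, the terms with $dM/2<|l'-l|\le dM$ contribute at most
$$\frac Cd\sum_{|l'-l|\le dM}\int_{|\tau|\le Cd}|h_{l'}(t+\tau)|^2d\tau.\tag{3.4}$$

Split $f=f^{(1)}+f^{(2)}$, where $f^{(1)}$ is the restriction of $f$ to $\{\operatorname{dist}(t_l(x)-t,2\pi\mathbb Z)\le C'd\}$ and $C'$ is large. Then $\|f^{(1)}\|_2^2\le Cd\|f\|_\infty^2$, and (3.2) applies to $f^{(1)}$. In the range of (3.4), the decay of $k_\mu$ gives $|H_{l'}f^{(2)}(t+\tau)|\le C(d\mu)^{-m}\|f\|_\infty$, and there are $O((d\mu)^{m-1})$ terms. So (3.4) is at most $C\|f\|_\infty^2$. Summing over dyadic $d$ gives
$$\|\mathcal Sf\|_4^4\le C\log\mu\,\|f\|_\infty^2\|f\|_2^2 .$$

By Hölder's inequality, for $2\le p<\infty$,
$$\|\mathcal Sf\|_p\le C\mu^{\max\{0,\frac12-\frac2p\}}(\log\mu)^{1/4}\big(\|f\|_\infty^{p-2}\|f\|_2^2\big)^{1/p}.$$
Let $\|P\|_p=1$, so that $\|P\|_\infty\le C\mu^m$. Split $P$ into its $O(\log\mu)$ restrictions to the sets $\{|P|\le1\}$ and $\{2^{j-1}<|P|\le2^j\}$, $j\ge1$. Each restriction $f$ has $\|f\|_\infty^{p-2}\|f\|_2^2\le C$, and $\mathcal S$ is sublinear. □

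For $h(t)=\sum_{0<|\xi|\le\mu}c_\xi e^{i\xi t}$, an integer $S\ge M$ and $\tau\in\mathbb R$, put
$$I_{S,\tau}h(t)=\sum_{\nu\in\mathbb Z}e^{i\nu S(t-\tau)}\sum_\xi\frac{\xi^2}{(\xi+\nu S)^2}\,c_\xi e^{i\xi t}.\tag{3.5}$$
The term $\nu=0$ is $h$. The second derivative of (3.5) is $\frac{2\pi}Sh''\sum_j\delta_{\tau+2\pi j/S}$. Thus, for real $h$, $I_{S,\tau}h$ is a real polygonal function with $S$ knots per period.

Given $J\in\mathbb N$, integers $S_l\in[JM,2JM]$ and shifts $\tau_l$, define for a real block $P$
$$\mathcal NP(x)=\sum_{l\in\mathcal L}(I_{S_l,\tau_l}H_lP)(t_l(x)).\tag{3.6}$$
On $Q$ this is a network with at most $CJ\mu^m$ units, and it is linear in $P$. Let $Z_\nu$ be the contribution of the index $\nu$ in (3.5) to (3.6), and let $Z=\sum_{\nu\ne0}Z_\nu$. By Lemma 3.2,
$$\|\mathcal NP-P-Z\|_\infty\le C_R\,\mu^{-R}\|P\|_1.\tag{3.7}$$

**Lemma 3.4.** (a) *Let $p,\theta$ be as in Theorem 2.1. Let $S_l=JM$, and let the $\tau_l$ be independent and uniform on $[0,2\pi]$. Suppose $q\ge\max\{2,\log(J\mu)\}$, and $q\ge p$ if $p<\infty$. Then*
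$$(\mathbb E\|Z\|_p^q)^{1/q}\le C\sqrt q\,(\log\mu)^{5/4}J^{-2}\mu^{2\theta}\|P\|_p .$$

(b) *Let $2<p<\infty$, $S_l=JM$ and $\tau_l=0$. Then $\|Z\|_p\le CJ^{-2}\mu^{1-2/p}\|P\|_p$.*

(c) *Let $m=2$, $2<p<\infty$, $\theta=\frac{p-2}{2p+2}$ and $J\ge J_0:=\lceil\mu^\theta\rceil$. Let $\tau_l=0$ and $S_l=M(J+(l\bmod J_0))$. Then $\|Z\|_p\le CJ^{-2}\mu^{2\theta}\|P\|_2$.*

**Proof.** In (a) and (b) write $S=JM$, and let $P_\nu$ be obtained from $P$ by the multiplier $k_1^2/(k_1+\nu S)^2$. On $|k_1|\le2\mu$ this is $(\nu J)^{-2}$ times a uniformly smooth function of $k_1/\mu$. Hence
$$\|P_\nu\|_p\le C(\nu J)^{-2}\|P\|_p,\qquad Z_\nu=\sum_{l\in\mathcal L}e^{i\nu S(t_l-\tau_l)}H_lP_\nu(t_l).$$

(a) Khintchine's inequality gives $(\mathbb E|Z(x)|^q)^{1/q}\le C\sqrt q\sum_{\nu\neq0}\mathcal SP_\nu(x)$. For $p<\infty$, apply Minkowski's inequality and Lemma 3.3.

For $p=\infty$, the same pointwise bound controls $(\mathbb E\|Z\|_q^q)^{1/q}$. The function $Z$ has Lipschitz constant at most $C\mu^{m+1}\|P\|_\infty$. Therefore, for $0<d<1$,
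$$\|Z\|_\infty\le Cd^{-m/q}\|Z\|_q+Cd\mu^{m+1}\|P\|_\infty .$$
Take $d=J^{-2}\mu^{-m-1}$, for which $d^{-m/q}\le C$.

(b) By (3.3) we may sum over all $l$. The sum is then
$$e^{i\nu Sx_1}\sum_\xi e^{i\xi x_1}\tilde P_{\nu,\xi}\big((1+\nu S/\xi)x'\big).$$
The $L^p$ norm of a univariate trigonometric polynomial of degree $\mu$ is at most $C\mu^{1-2/p}$ times the $\ell^p$ norm of its coefficients. Since $|1+\nu S/\xi|\ge1$ and the periods are of order one, each dilated function has $L^p$ norm at most $C\|P_{\nu,\xi}\|_p$. Finally, $\sum_\xi\|P_{\nu,\xi}\|_p^p\le C\|P_\nu\|_p^p$ because $p\ge2$. Sum over $\nu$.

(c) We use the method of Tomas [18]. By (3.2),
$$Z_\nu=\sum_{l\in\mathcal L}\sum_{|\xi|\le\mu}c_{\xi,l}\,e^{i(\xi+\nu S_l)t_l},\qquad\|c\|_{\ell^2}\le C(\nu J)^{-2}\|P\|_2 .$$
It suffices to bound the map $c\mapsto Z_\nu$ from $\ell^2$ to $L^p(Q_0)$ by $C\mu^{2\theta}$, where $Q_0$ is any square of a small fixed size. By duality, the square of this norm is at most twice the $L^{p'}(Q_0)\to L^p(Q_0)$ norm of convolution with
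$$G(z)=\sum_{l\in\mathcal L}\sum_{|\xi|<2\mu}\Big(1-\frac{|\xi|}{2\mu}\Big)e^{i(\xi+\nu S_l)t_l(z)} .$$
On a small disc where all $|t_l(z)|\le\pi$, the estimate for the Fejér kernel gives
$$|G(z)|\le C\sum_{l\in\mathcal L}\mu(1+\mu|t_l(z)|)^{-2}\le C\min\{\mu^2,\mu/|z|\}.$$

The frequencies of $G$ are $(\xi+\nu S_l)(1,l/M)$. The first coordinate is an integer of modulus at least $JM/2$, and it determines $\xi$ and $l\bmod J_0$. Frequencies with the same first coordinate are therefore $J_0^2/2$-separated. So a disc of radius $d\ge1$ contains at most $Cd(1+d/J_0^2)$ frequencies.

Take a smooth $\varphi$ supported in the small disc and equal to $1$ on $Q_0-Q_0$. Write $G\varphi=G_0+G_1$ with $G_0=G\,\varphi(J_0^2\,\cdot)$. The last two paragraphs give
$$\|\hat G_0\|_\infty\le CJ_0^{-2},\quad\|G_0\|_\infty\le C\mu^2,\quad\|\hat G_1\|_\infty\le C,\quad\|G_1\|_\infty\le C\mu J_0^2 .$$
By the Riesz–Thorin theorem, the convolution norm is at most
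$$C\mu^{2-4/p}J_0^{-4/p}+C(\mu J_0^2)^{1-2/p}\le C\mu^{4\theta},$$
because $1-2/p=\theta(2+2/p)$. □

The remaining two lemmas serve the lower bounds. Every ramp network with $n$ units has the form
$$g(x)=g_0(x)+\sum_jc_j|w_j\cdot x-d_j|,\qquad|w_j|=1,\tag{3.8}$$
with $g_0$ affine and at most $2n$ distinct hyperplanes. The $c_j$ may be arbitrarily large, and the next lemma controls their effect. Separation of finitely many points by a generic projection is a familiar device; compare [3]. A function on hyperplanes means an even function of $(w,d)\in S^{m-1}\times\mathbb R$.

Fix an even $\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Let $\tilde g$ be obtained from (3.8) by replacing $c_j$ with $c_j\chi_0(d_j)$ and changing the affine part so that $\tilde g=g$ on $B_1$.

**Lemma 3.5.** *Let (3.8) have at most $n$ terms. If $F$ is a $C^2$ function on hyperplanes that vanishes for $|d|\ge2$, then*
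$$\Big|\sum_jc_jF(w_j,d_j)\Big|\le Cn^{12}\|F\|_{C^2}\|g\|_{L^1(B_{10})}.\tag{3.9}$$
*Moreover,*
$$\int_{\mathbb R^m}|\tilde g(x)|(1+|x|)^{-m-3}dx\le Cn^{12}\|g\|_{L^1(B_{10})}.\tag{3.10}$$

**Proof.** Let $\|F\|_{C^2}=1$. After a partition of unity and a rotation, $F$ is supported on hyperplanes $x_1=t+u\cdot x'$ with $|u|\le1/2$.

Choose $a_1,\dots,a_m$ in small fixed balls about the vertices of a simplex inside the unit ball of $\mathbb R^{m-1}$. The numbers $z_i=t+u\cdot a_i$ are coordinates on the hyperplanes not parallel to the $x_1$-axis. Let $\mathcal Z=\{z^j\}$ consist of those occurring in $g$. For two such hyperplanes, the set of $a$ in a unit ball with
$$|t-t'+(u-u')\cdot a|<\delta\,|(t-t',u-u')|$$
has measure $O(\delta)$. Together with Markov's inequality, this lets us choose the $a_i$ so that, with $\delta=cn^{-2}$,
$$|z_i-z_i'|\ge\delta|z-z'|\quad(z,z'\in\mathcal Z),\qquad\int_{-5}^5|g(t,a_i)|\,dt\le C\|g\|_{L^1(B_{10})}.$$

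If $h_i\in W^{2,\infty}(\mathbb R)$ is supported in $[-5,5]$, then
$$\int g(t,a_i)h_i''(t)\,dt=2\sum_jc_j|w_{j,1}|\,h_i(z_i^j).$$
Let $F^*$ be $F$ divided by twice the modulus of the first coordinate of $w$. As a function of $z$ it is supported in $(-3,3)^m$. It suffices to find $h_i$ with $\sum_ih_i(z_i)=F^*(z)$ on $\mathcal Z$ and $\|h_i''\|_\infty\le Cn^{12}$.

Choose $R_0\in[3,4]$ at distance at least $c/n$ from all the numbers $\max_i|z_i|$, $z\in\mathcal Z$. Put $\mathcal Z_0=\mathcal Z\cap[-R_0,R_0]^m$. By Lipschitz extension there are $k_i$ with
$$k_i(0)=0,\qquad|k_i'|\le C,\qquad|k_i''|\le C/\delta,\qquad k_i'(z_i)=\partial_iF^*(z)\ \text{ on }\mathcal Z_0.$$
The gradient of $E(z)=F^*(z)-\sum_ik_i(z_i)$ vanishes on $\mathcal Z_0$. Hence, on $\mathcal Z_0$,
$$|E(z)-E(z')|\le C\delta^{-1}|z-z'|^2\le C\delta^{-3}|z_1-z_1'|^2 .$$
Interpolate the values $E(z)$ at the points $z_1$ by piecewise cubics with zero slopes at those points, and add the result to $k_1$. Now $\sum_ik_i(z_i)=F^*(z)$ on $\mathcal Z_0$, and the $W^{2,\infty}[-5,5]$ norms of the $k_i$ are $O(\delta^{-3})$.

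The $i$th coordinates of $\mathcal Z_0$ and of $\mathcal Z\setminus\mathcal Z_0$ are $c\delta/n$ apart. Multiply $k_i$ by a cutoff that is $1$ on the first set, and $0$ on the second set and outside $[-5,5]$. The products $h_i$ have $\|h_i''\|_\infty\le Cn^2\delta^{-5}$. Since $F^*=0$ on $\mathcal Z\setminus\mathcal Z_0$, (3.9) follows.

For continuous $\varphi$ with $|\varphi|\le(1+|x|)^{-m-3}$, apply (3.9) to
$$F(w,d)=\chi_0(d)\int|w\cdot x-d|\,\varphi(x)\,dx.$$
Its $C^2$ norm is bounded, because two differentiations of the integral give integrals of $\varphi$ against quadratic polynomials over a hyperplane. This proves (3.10) for $\tilde g$ without its affine part. The affine part is then bounded by using $\tilde g=g$ on $B_1$. □

Let $F(u,t)$ be a Schwartz function supported in $|u|\le1$ whose spectrum in $t$ avoids a neighborhood of $0$. Define its filtered back-projection by
$$\mathcal BF(x)=-\tfrac12(2\pi)^{1-m}\int(|D_t|^{m+1}F)(u,x_1-u\cdot x')\,du .$$
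Then $\widehat{\mathcal BF}(\xi,-\xi u)=-\frac12\xi^2\hat F(u,\xi)$, where $\hat F$ is the transform in $t$. So $\mathcal BF$ is a Schwartz function, orthogonal to affine functions and to units independent of $x_1$. For $h$ of polynomial growth, the Fourier slice theorem gives
$$\int h(x_1-u\cdot x')\,\mathcal BF(x)\,dx=\tfrac12\int h(t)\,\partial_t^2F(u,t)\,dt.\tag{3.11}$$
In particular, the integral of $\mathcal BF$ against $|x_1-u\cdot x'-t|$ is $F(u,t)$.

Fix a small $\varepsilon>0$, let $L$ be large, and put $\rho=L^{\varepsilon-1}$. A quantity is *negligible* if it is $O(L^{-R})$ for every $R$. Fix the following real functions:

- a nonzero even $\kappa$ with $\hat\kappa\in C_c^\infty(\{1<|\xi|<2\})$;
- $b\in C_c^\infty(\{|u|<1\})$, equal to $1$ on $|u|\le1/2$;
- $b^*\in C_c^\infty((-1,1)^{m-1})$, whose integer translates sum to $1$.

For $y\in B_{1/20}$ and $\beta\in\rho\mathbb Z^{m-1}$ put
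$$b_\beta(u)=b(u)\,b^*\Big(\frac{u-\beta}\rho\Big),\quad F_{y,\beta}=L^{-m-1}b_\beta(u)\,\kappa\big(L(t-y_1+u\cdot y')\big),\quad\phi_{y,\beta}=\mathcal BF_{y,\beta}.$$
We keep only those $\beta$ with $b_\beta\ne0$. Write $z=x-y$ and $D(x)=\min_{u\in\operatorname{supp}b_\beta}|z_1-u\cdot z'|$. Integration by parts in $u$ gives
$$|\phi_{y,\beta}(x)|\le C_R\,\rho^{m-1}(1+L^\varepsilon|z'|)^{-R}(1+LD(x))^{-R},\qquad\|\phi_{y,\beta}\|_{L^1(\mathbb R^m)}\le CL^{-m}.\tag{3.12}$$

A hyperplane $x_1=t+u\cdot x'$ is *attached* to $(y,\beta)$ if $u\in\operatorname{supp}b_\beta$ and $|t-y_1+u\cdot y'|\le\rho$. With $a_0=(1/4,0,\dots,0)\in\mathbb R^{m-1}$, define the plate
$$\Pi_{y,\beta}=\{x:|x'-a_0|\le1/10,\ D(x)\le\rho\}\subset B_1 .$$
It has measure $O(\rho)$, and $|z'|\ge1/10$ on it. The next lemma shows that a network which correlates with $\phi_{y,\beta}$ near $y$ cannot be small on this distant plate, unless many of its hyperplanes are attached to $(y,\beta)$.

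**Lemma 3.6.** *Fix at most $L^{m+1}$ hyperplanes. Suppose that at most $J$ of them are attached to $(y,\beta)$, where $J$ is an integer in $[1,L]$. Then there is a Schwartz function $\psi_{y,\beta}$, with spectrum in*
$$\{(\xi,-\xi u):u\in\operatorname{supp}b_\beta,\ |\xi|\le5JL^{1+2\varepsilon}\},$$
*such that for every $R$ and every $g$ of the form (3.8) with these hyperplanes,*
$$|\psi_{y,\beta}(x)|\le CJ^2L^{2\varepsilon}\rho^{m-1}\mathbf 1_{\Pi_{y,\beta}}(x)+C_RL^{-R}(1+|x|)^{-m-3},\tag{3.13}$$
$$\Big|\int_{B_1}g\,(\phi_{y,\beta}-\psi_{y,\beta})\Big|\le C_RL^{-R}\|g\|_{L^1(B_{10})}.\tag{3.14}$$

**Proof.** *Construction.* Let $|a-a_0|\le1/20$, and write $\operatorname{av}_a$ for the average over such $a$. Divide the circle $\mathbb R/L^{-1-\varepsilon}\mathbb Z$ into $2J$ equal half-open arcs. At least $J$ arcs contain none of the numbers $t_j+u_j\cdot a$ that come from attached hyperplanes. Put a standard smooth bump in each of the first $J$ such arcs, scaled so that their sum $\Phi_a$ has mean $1$. With $X_0=JL^{1+\varepsilon}$ we have $\|\Phi_a^{(R)}\|_\infty\le C_RX_0^R$.

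Decompose $1-\Phi_a=\sum_Xw_{a,X}$ smoothly over $X=2^iL^{1+\varepsilon}$, $i\ge0$. Here $w_{a,X}$ has spectrum in $X\le|\xi|\le4X$, and
$$\|w_{a,X}\|_\infty\le C_R\min\{1,(X_0/X)^R\}.$$
Put
$$\psi_{a,X}=\mathcal B\big[F_{y,\beta}(u,t)\,w_{a,X}(t+u\cdot a)\big],\qquad\psi_{y,\beta}=\sum_{X\le X_0L^\varepsilon}\operatorname{av}_a\psi_{a,X}.$$
The bracket has $t$-spectrum in $X/2\le|\xi|\le5X$. This gives the assertion about the spectrum.

*Proof of (3.13).* On that spectrum, $|D_t|^{m+1}$ is $X^{m+1}$ times convolution with $Xk(X\cdot)$, for a fixed Schwartz function $k$. So $\psi_{a,X}$ is a constant times $(X/L)^{m+1}$ times the convolution, in $x_1$, of $Xk(X\cdot)$ with
$$\int b_\beta(u)\,\kappa(L(z_1-u\cdot z'))\,w_{a,X}(x_1-u\cdot(x'-a))\,du .$$
Integrate by parts in the direction of $x'-a$. Each primitive of $w_{a,X}$ gains a factor $C/X$, and each derivative of the other factors costs $CL(1+|z'|)$. The convolution preserves the resulting bound, since $X\ge L$. Thus
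$$|\psi_{a,X}(x)|\le C_R\Big(\frac XL\Big)^{m+1}\rho^{m-1}\|w_{a,X}\|_\infty\min\Big\{1,\frac{L(1+|z'|)}{X|x'-a|}\Big\}^R(1+LD(x))^{-R}.$$

On the plate, the $R$th power of the minimum has average $O((L/X)^{m-1})$ over $a$ when $R\ge m$. Summing over $X$ gives $C\rho^{m-1}(X_0/L)^2$, the first term of (3.13).

Off the plate, one of the last two factors is $O(L^{-\varepsilon R})$, so $\psi_{y,\beta}$ is negligible there. Every Schwartz seminorm of $\psi_{y,\beta}$ is bounded by a fixed power of $L$; in particular $|\psi_{y,\beta}|\le L^C(1+|x|)^{-2m-6}$. The geometric mean of these two bounds gives the second term.

*Proof of (3.14).* We have $\phi_{y,\beta}-\psi_{y,\beta}=\mathcal BF$, where
$$F=F_{y,\beta}\cdot\operatorname{av}_a\Big(\Phi_a+\sum_{X>X_0L^\varepsilon}w_{a,X}\Big)(t+u\cdot a).$$
The function
$$F^\circ=F_{y,\beta}\cdot\chi_0\big(2(t-y_1+u\cdot y')/\rho\big)\operatorname{av}_a\Phi_a(t+u\cdot a)$$
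vanishes at every given hyperplane. At attached ones $\Phi_a$ vanishes, and the others lie outside its support. Also $\|F-F^\circ\|_{C^2}$ is negligible, by the decay of $\kappa$ and of $w_{a,X}$.

By (3.11),
$$\int_{\mathbb R^m}\tilde g\,\mathcal BF=\sum_jc_j\chi_0(d_j)\,|w_{j,1}|\,(F-F^\circ)(u_j,t_j).$$
By (3.9) this is a negligible multiple of $\|g\|_{L^1(B_{10})}$. So is the integral over the complement of $B_1$, by (3.10), (3.12) and (3.13). Since $\tilde g=g$ on $B_1$, (3.14) follows. □

## 4. Proof of the Main Results

**Proof of Theorems 2.1 and 2.2.**

*Network construction.* Let $\ell=\log(2\lambda)$ for Theorem 2.1 and $\ell=1$ for Theorem 2.2. Choose $\gamma$ and $\delta>0$ with
$$r/2<\gamma<m+\theta,\qquad r/2+\delta(3m/2+1)\le m+\theta .$$
Let $\Lambda\ge4^\gamma$ be a constant, to be fixed below. Put $\mu_0=\Lambda\lambda^\delta$ and $\Gamma=\|(-\Delta)^{r/2}U_\lambda f\|_p$.

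A smooth even partition of unity in radius and angle gives
$$U_\lambda f=\hat f(0)+\sum_\mu\sum_{i=1}^mP_{\mu,i},\qquad\|P_{\mu,i}\|_p\le C\mu^{-r}\Gamma .$$
Here $\mu$ runs over the powers of two in $[2,4\lambda]$. The spectrum of $P_{\mu,i}$ satisfies $\mu/4\le|k|\le\mu$ and $|k_i|\ge|k|/(2\sqrt m)$. After a permutation of coordinates, $P_{\mu,i}$ is a real block.

For $\mu>\mu_0$, replace $P_{\mu,i}$ by the network (3.6) with
$$J_\mu=\lceil\Lambda\ell\mu^\theta(\lambda/\mu)^\gamma\rceil .$$
Use the knots of Lemma 3.4(a) for Theorem 2.1. For Theorem 2.2 use those of part (c) if $m=2$, and of part (b) if $m\ge3$.

The remaining blocks add up to $O(\mu_0^m)$ terms $\cos(k\cdot x)$ and $\sin(k\cdot x)$, with coefficients $O(\Gamma)$. As in [16], replace each by its polygonal interpolant with $\sigma=\lceil\Lambda\mu_0^{m/2}\lambda^{r/2}\rceil$ knots per period. The sum of all these networks and $\hat f(0)$ is $N_\lambda f$.

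*Upper and lower bound estimation.* Take $q=C_1\log(2\Lambda\lambda)$, with $C_1\ge2$ so large that Lemma 3.4(a) applies to every block. In the random case $\sqrt q(\log\mu)^{5/4}\le C\Lambda\ell^2$. In all cases, Lemma 3.4 and (3.7) with $R\ge\max\{1,r/\delta\}$ give
$$\big(\mathbb E\|N_\lambda f-U_\lambda f\|_p^q\big)^{1/q}\le C\Gamma\Big[\frac{\mu_0^m}{\sigma^2}+\sum_{\mu_0<\mu\le4\lambda}\mu^{-r}\Big(\frac1\Lambda\Big(\frac\mu\lambda\Big)^{2\gamma}+\mu^{-R}\Big)\Big]\le\frac{C\,\Gamma}{\Lambda\lambda^r},$$
with $C$ independent of $\Lambda$. By (3.1) we can fix $\Lambda$ so that the right side is at most $(2e)^{-1}\|f-U_\lambda f\|_p$. Hence
$$\tfrac12\|f-U_\lambda f\|_p\le\mathbb E\|f-N_\lambda f\|_p\le\tfrac32\|f-U_\lambda f\|_p.\tag{4.1}$$
By Markov's inequality, the same bounds hold without $\mathbb E$ outside an event of probability at most $e^{-q}\le(2\lambda)^{-2}$. Lemma 3.1 now gives (2.1).

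Let $E_k(f)_p$ be the error of best approximation by trigonometric polynomials of degree at most $k$ in each variable. The classical inverse theorem [17] states that
$$\omega_s(f,1/\lambda)_p\le C\lambda^{-s}\sum_{k=1}^\lambda k^{s-1}E_{k-1}(f)_p .$$
Since $E_{k-1}(f)_p\le\|f-U_kf\|_p$, (4.1) gives (2.2). This yields the forward implication of (2.3) for $\alpha<s$.

If $f\in\mathrm{Lip}(\alpha)_s$, Jackson's theorem shows that its dyadic parts have norm $O(\mu^{-\alpha})$. Therefore $K_r(f,t)_p=O(t^\alpha)$ for $\alpha<r$, uniformly on $W_p^\alpha$. This gives the reverse implication. The case $\alpha=r=s$, $p<\infty$, follows from (2.1) and $K_r\asymp\omega_r$.

*Hidden-layer unit number.* By the choice of $\gamma$ and $\delta$, the number of units is at most
$$C\mu_0^{m+1}\sigma+C\sum_{\mu\le4\lambda}J_\mu\mu^m\le C\ell\lambda^{m+\theta}.\qquad\square$$

**Proof of Theorem 2.3.** Let $T$ have $n$ units, and put $\mathcal E=\sup_{f\in W_p^\alpha}\mathbb E\|f-Tf\|_p$. Dilate the variable by $4$, so that the cube contains $B_{10}$. Norms of errors refer to this cube, and norms of Schwartz functions to $\mathbb R^m$.

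Suppose that $f$ is supported in $B_1$ and that its derivatives of order $j$, $0\le j\le s$, have $L^p$ norm at most $aL^j$. Then the periodic extension of $cL^{-\alpha}f/a$ lies in the class. Hence
$$\mathbb E\|f-Tf\|_p\le C\mathcal EL^\alpha a.\tag{4.2}$$

*The order $n^{-\alpha/m}$.* This step is standard for random linear methods; compare [12]. Take $2(n+1)$ disjoint equal bumps of height $1$ and width $1/L$, with $L\asymp n^{1/m}$. Let $f$ be their sum with random signs. Its mean squared $L^2$ distance from any space of dimension $n+1$ is at least $\frac12\|f\|_2^2$. So its mean distance is at least $\frac12\|f\|_2\ge c$, and (4.2) gives $\mathcal E\ge cn^{-\alpha/m}$. This proves (2.4) for $p\le4$, and both assertions for bounded $n$.

For the remaining cases, let $\theta=\frac14-\frac1p>0$ in (2.4) and $\theta=\frac{p-2}{2p+m}$ in (2.5). Fix $0<\vartheta<\theta$ and put $L=n^{1/(m+\vartheta)}$. We show that
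$$\mathcal E\le L^{-\alpha-m\varepsilon}\tag{4.3}$$
is impossible when $\varepsilon$ is small and $n$ is large. Letting $\vartheta\uparrow\theta$ and $\varepsilon\downarrow0$ then proves the theorem. In factors $L^{C\varepsilon}$ below, $C$ depends only on $m$. Call $(y,\beta)$ *light* if at most $J$ hyperplanes of $T$ are attached to it, and *heavy* otherwise.

*Random operators.* Consider the pairs $\iota=(y,\beta)$ with $y=(t,0)$, $t\in\rho\mathbb Z$, $|t|<1/20$ and $|\beta|\le1/2$. There are $\asymp\rho^{-m}$ of them, and each hyperplane is attached to $O(1)$ of them. Take $J=\lceil C_0n\rho^m\rceil\le CL^{\vartheta+m\varepsilon}$ with $C_0$ large. Then at least half of the pairs are light, in every realization of $T$.

Put
$$f_\iota(x)=\chi_1(x')\,\eta(L(x_1-t-\beta\cdot x')).$$
Here $\chi_1$ is smooth, supported in $|x'|\le1/10$ and equal to $1$ near $0$, and $\eta\in C_c^\infty(-1,1)$ satisfies $\int\eta\kappa''=2$. By (3.11) and (3.12), $\int f_\iota\phi_\iota=L^{-m}$ up to a negligible term. By (3.12), (4.2) with $a=CL^{-1/p}$, and (4.3),
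$$\|\phi_\iota\|_{p'}\,\mathbb E\|f_\iota-Tf_\iota\|_p\le CL^{-m+(1+(m-1)\varepsilon)/p}L^{-m\varepsilon-1/p}\le CL^{-m-\varepsilon}.$$

For a light pair, Lemma 3.6 with $g=Tf_\iota$ gives
$$\tfrac12L^{-m}\le\|\phi_\iota\|_{p'}\|f_\iota-Tf_\iota\|_p+CJ^2L^{2\varepsilon}\rho^{m-1}\int_{\Pi_\iota}|Tf_\iota|+C_RL^{-R}\|Tf_\iota\|_p .$$
Sum over the light pairs, extend the sum on the right to all pairs, and take expectations. The first and last terms are absorbed by the left side. We obtain
$$c\rho^{-m}L^{-m}\le J^2L^{2\varepsilon}\rho^{m-1}\,\mathbb E\sum_\iota\int_{\Pi_\iota}|Tf_\iota|.\tag{4.4}$$

To bound the last sum, write $\beta=(\beta_2,\beta'')$ and $x'=(x_2,x'')$, and fix $\beta''$. Let $\pi(x)=(x_1-\beta''\cdot x'',x_2)$. All plates lie in $\{x\in B_1:x_2\ge3/20\}$. Partition this set into the preimages $\Omega$, under $\pi$, of grid squares of side $\rho$. There are $O(\rho^{-2})$ sets $\Omega$, each of measure $O(\rho^2)$.

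Let $I_\Omega$ consist of the pairs with the given $\beta''$ whose plates meet $\Omega$. For such a pair, the line $\{(t+\beta_2\tau,\tau):\tau\in\mathbb R\}$ passes within $C\rho$ of the square. Hence $\#I_\Omega\le C/\rho$. If also $f_\iota(x)\ne0$, the line passes within $\rho$ of $\pi(x)$, and $|x_2|\le1/10$. These two conditions leave only $O(1)$ pairs. So the supports of the $f_\iota$, $\iota\in I_\Omega$, have bounded overlap.

By (4.2) with $a=C$, we get $\mathbb E\|T\sum_{I_\Omega}\pm f_\iota\|_p\le C$ for every choice of signs. The inequalities of Cauchy–Schwarz, Khintchine and Hölder now give
$$\mathbb E\sum_{\iota\in I_\Omega}\int_\Omega|Tf_\iota|\le C\rho^{-1/2}\,\mathbb E_\pm\mathbb E\int_\Omega\Big|T\sum_{I_\Omega}\pm f_\iota\Big|\le C\rho^{3/2-2/p}.$$
There are $O(\rho^{-m})$ choices of $(\beta'',\Omega)$. So (4.4) yields
$$c\le L^{C\varepsilon}J^2L^{-1/2+2/p}\le CL^{C\varepsilon-2(\theta-\vartheta)} .$$
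This is false for small $\varepsilon$ and large $n$, and (2.4) is proved.

*Deterministic operators.* Let $Y=L^{-1}\mathbb Z^m\cap B_{1/20}$. The sum $\phi_y=\sum_\beta\phi_{y,\beta}$ equals $\phi(L(\cdot-y))$ for a fixed nonzero band-limited Schwartz function $\phi$. Choose $\eta\in C_c^\infty(B_{1/2})$ with $\int\eta\phi=1$, and put
$$g_y=\mathbf 1_{B_1}\,T[\eta(L(\cdot-y))].$$
The bumps have disjoint supports. So (4.2) and (4.3) give, for all scalars $v_y$,
$$\Big\|\sum_yv_yg_y\Big\|_p\le CL^{-m/p}\|v\|_{\ell^p},\qquad\int g_y\phi_y\ge\tfrac12L^{-m}.\tag{4.5}$$

We claim that for Schwartz functions $h_y$ with spectrum in $B_X$, $X\ge1$,
$$\Big|\sum_y\int g_yh_y\Big|\le CX^{m/p}\max_y\|h_y\|_p.\tag{4.6}$$
Indeed, let $k_X=X^mk(X\cdot)$, where $k$ is an even Schwartz function with $\hat k=1$ on $B_1$. Then $\int g_yh_y=\int(k_X*g_y)h_y$. By (4.5) and duality,
$$\big\|(k_X*g_y(x))_y\big\|_{\ell^{p'}}\le CL^{-m/p}\|k_X(x-\cdot)\|_{L^{p'}(B_1)}\le C(X/L)^{m/p}(1+|x|)^{-m-1}.$$
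Hölder's inequality in $y$ and then in $x$, with $\#Y\le CL^m$, proves (4.6).

Each hyperplane is attached to $O(\rho L^m)$ pairs $(y,\beta)$ with $y\in Y$. Take $J=\lceil C_0L^\varepsilon n\rho^m\rceil\le CL^{\vartheta+(m+1)\varepsilon}$. There are then $O(n\rho L^m/J)$ heavy pairs. For large $C_0$ there is a set $Y'$, containing at least half of $Y$, such that each $y\in Y'$ belongs to at most $L^{-\varepsilon}\rho^{1-m}$ heavy pairs. For $y\in Y'$ put
$$e_y=\sum_{\beta\text{ heavy}}\phi_{y,\beta},\qquad\psi_y=\sum_{\beta\text{ light}}\psi_{y,\beta}.$$

The spectra for different $\beta$ have bounded overlap. By (3.12) and Plancherel's theorem, $\|e_y\|_\infty\le CL^{-\varepsilon}$ and $\|e_y\|_2^2\le CL^{-\varepsilon-m}$. Hence
$$\|e_y\|_p\le CL^{-\varepsilon/2-m/p}.$$
For fixed $y$, each point lies in $O(\rho^{2-m})$ plates, because $|z'|\ge1/10$ and $|z_1-\beta\cdot z'|\le C\rho$ on $\Pi_{y,\beta}$. So (3.13) gives $\|\psi_y\|_\infty\le CJ^2L^{2\varepsilon}\rho$. With Plancherel's theorem it also gives $\|\psi_y\|_2\le CJ^2L^{2\varepsilon}\rho^{m/2}$. Therefore
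$$\|\psi_y\|_p\le CJ^2L^{2\varepsilon}\rho^{1-2/p+m/p}.$$

By (3.14), $\int g_y(\phi_y-e_y-\psi_y)$ is negligible. Sum the second inequality of (4.5) over $Y'$. Apply (4.6) to the $e_y$ with $X=CL$, and to the $\psi_y$ with $X=CJL^{1+2\varepsilon}$. This gives
$$c\le L^{-\varepsilon/2}+L^{C\varepsilon}J^{2+m/p}L^{-(1-2/p)}.$$
Since $(2+m/p)\theta=1-2/p$ and $\vartheta<\theta$, the right side tends to $0$ when $\varepsilon$ is small. This contradiction proves (2.5). □

## 5. Conclusion

Linear ramp network operators can have an error equivalent to a $K$-functional of the target, and the number of units they need depends on the norm. With randomly shifted thresholds, the exponent $m$ suffices exactly up to $p=4$, and the optimal exponent rises to $m+\frac14$ in the uniform norm. Deterministic operators need a larger exponent than $m$ as soon as $p>2$. In the plane their optimal exponent is attained by letting the knot spacing vary periodically with the direction. It remains open to find the deterministic exponent for $m\ge3$, and to determine the factors hidden in the $o(1)$ of Corollary 2.1.
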